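# Restless Hidden Markov Multiarmed Bandits—Optimality of Opportunistic Scheduling in White Noise

Claude

*Autonomous unpublished manuscript*

We consider multiarmed bandits whose projects are hidden Markov chains that keep evolving while idle. No Gittins index theorem is available for such restless problems. We solve the problem for identical two-state projects that are observed in Gaussian white noise while they are worked on. The opportunistic policy, which works on the projects with the largest information states, is optimal. This holds for any number of projects and of simultaneous plays, for all transition rates, noise levels and initial information states, and for all horizons at once. The proof derives a closed equation for the marginal values of the projects and orders them by a maximum principle. It follows that opportunistic scheduling is asymptotically optimal for slowly varying discrete-time projects with weak sensors.

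*Key words:* restless bandits; partially observed Markov decision process; opportunistic scheduling; Wonham filter; maximum principle

*MSC2020 subject classification:* Primary: 90C40; secondary: 93E11, 93E20

**1. Introduction.** A multiarmed bandit problem asks how limited effort should be divided over time among randomly evolving projects. If one project is worked on at a time and the others are frozen, the index rule of Gittins [6] is optimal. Krishnamurthy and Wahlberg [8] studied identical projects that are hidden Markov chains. Under total positivity assumptions, they showed that the Gittins index increases in the monotone likelihood ratio (MLR) order. The optimal policy is therefore *opportunistic* whenever the information states are MLR comparable: it selects the largest one. With two hidden states they are always comparable, however noisy the sensor.

In many applications idle projects are not frozen. A channel fades and a target moves whether or not it is being sensed. The problem is then a *restless* bandit (Whittle [17]). The index theorem fails, and the general problem is PSPACE hard (Papadimitriou and Tsitsiklis [14]). The question left open by [8] is whether its scheduling rule survives the loss of the index theorem.

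For two-state projects observed without error, it does. Ahmad et al. [2] proved this for positively correlated chains, and Ahmad and Liu [1] allowed several simultaneous plays. For noisy observations, Zhao and Krishnamachari [19] proved optimality for two projects when the false alarm probability is below $p_{10}p_{01}/(p_{11}p_{00})$, where $p_{ij}$ are the transition probabilities. Further sufficient conditions are given by Wang et al. [16] and Liu et al. [11]. Ouyang and Teneketzis [13] and Wang [15] give conditions for more than two states, and Niño-Mora [12] surveys the area.

These results for noisy observations all restrict the parameters. For example, the bound in [19] ensures that a single unfavorable observation sends a project to the bottom of the ranking, so that the policy is a round robin. It excludes slowly varying projects about which evidence accumulates gradually. White noise is the standard model of that situation.

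**1.1. Main results.** We prove that opportunistic scheduling is optimal for restless two-state projects in white noise, with no restriction on the parameters. There are two steps.

**1.1.1. An equation for marginal values.** The marginal value of a project is its current reward rate plus the rate at which observing it adds future value. In §3 we approximate the information state on a lattice that moves with the idle dynamics. On this lattice the marginal values satisfy an exact linear equation (Theorem 3.1). The equation contains a state-dependent killing rate, which measures how fast an observation goes stale.

**1.1.2. Optimality of the opportunistic policy.** In §4 we construct a convex barrier function from a Riccati equation. We use it to show that, up to a vanishing error, no idle project has a larger marginal value than an active one. This yields the main result, Theorem 4.1, which bounds the loss of an arbitrary policy by how far it is from being opportunistic. Finite-horizon, discounted and average reward optimality follow.

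In §5 we apply the result to discrete-time projects with finitely many observation symbols. We also show that the theorem of [8] does not extend to restless projects with a general number of hidden states.

**2. The restless hidden Markov bandit problem.** There are $P$ projects. The state $s_t^{(p)}\in\{0,1\}$ of project $p$ jumps from $0$ to $1$ at rate $a>0$ and from $1$ to $0$ at rate $c>0$. The chains are independent and unaffected by the scheduler. Write
$$\rho=a+c,\qquad \pi=a/\rho .$$

At time $t$ the scheduler works on a set $U_t$ of $m$ projects, where $1\le m<P$. It observes
$$dy_t^{(p)}=\mathbf 1\{p\in U_t\}\big(\sqrt{2\kappa}\,s_t^{(p)}\,dt+dW_t^{(p)}\big),$$
where the $W^{(p)}$ are independent Brownian motions and $\kappa>0$ measures the signal-to-noise ratio. Reward accrues at rate $\sum_{p\in U_t}s_t^{(p)}$. Any rewards $R(0)<R(1)$ reduce to this case by an affine change.

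**2.1. Information state formulation.** Let $x_t^{(p)}$ be the posterior probability that $s_t^{(p)}=1$. The MLR order is then the usual order on $[0,1]$. Define
$$b(x)=a-\rho x,\qquad v(x)=\kappa x^2(1-x)^2\,\mathbf 1\{0\le x\le1\}.$$
The information states evolve in $[0,1]$ according to the filter of Wonham [18]:
$$dx_t^{(p)}=b(x_t^{(p)})\,dt+\mathbf 1\{p\in U_t\}\sqrt{2v(x_t^{(p)})}\;d\nu_t^{(p)}. \tag{1}$$
The innovations $\nu^{(p)}$ are independent Brownian motions.

As usual, we take (1) as the control problem. A *policy* $\mu$ is a progressively measurable process $U_t$ on a filtered probability space carrying these Brownian motions. It is *sampled* if it is constant between deterministic epochs, with finitely many epochs in each bounded interval. For $x_0=x\in[0,1]^P$, put
$$J_T(\mu,x)=\mathbf E\int_0^T\sum_{p\in U_t}x_t^{(p)}\,dt,\qquad V_T(x)=\sup_\mu J_T(\mu,x).$$

Define the *shortfall* of a set and of a policy by
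$$D_U(x)=\max_{|S|=m}\sum_{p\in S}x^{(p)}-\sum_{p\in U}x^{(p)},\qquad \mathcal D_T(\mu,x)=\mathbf E\int_0^TD_{U_t}(x_t)\,dt .$$
A set is *leading* if its shortfall is zero, and a policy is *opportunistic* if its shortfall is zero. In continuous time the leading set can change infinitely often. The implementable version of the rule is the sampled policy $\mu_\Delta$, which selects a leading set at times $0,\Delta,2\Delta,\dots$.

We use two standard approximation results.

LEMMA 2.1. *Let $g_U(x)$ be Lipschitz in $x$ for each $U$, and let $Y(x)=\sup_\mu\mathbf E\int_0^Tg_{U_t}(x_t)\,dt$.*

(i) (Krylov [9, §3.2]) *The supremum is unchanged if it is restricted to sampled policies.*

(ii) (Kushner and Dupuis [10], Barles and Souganidis [3]) *Consider controlled Markov chains on $[0,1]^P$ with time step $\Delta$ and increments of size $O(\sqrt\Delta)$. Suppose that, uniformly in $x$ and $U$, the increments have mean $\Delta\,(b(x^{(p)}))_p+o(\Delta)$ and covariance $\Delta\operatorname{diag}(2v(x^{(p)})\mathbf 1\{p\in U\})+o(\Delta)$. Then the optimal value of $\Delta\,\mathbf E\sum_{i<T/\Delta}g_{U_i}(x_i)$ converges to $Y$ as $\Delta\to0$.*

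**3. Marginal values on a moving lattice.** The value function $V_T$ need not be smooth enough to differentiate the Bellman equation twice. We therefore work with a finite-state approximation, chosen so that the identity we need holds exactly.

**3.1. The lattice bandit.** Fix $T>0$ and $0<h<1$, and put $\delta=\delta_t=he^{-\rho t}$. A project at site $j\in\mathbb Z$ has information state $\pi+j\delta_t$. This solves $\dot x=b(x)$, so an idle project stays at its site. An active project jumps to each neighboring site at rate $v(\pi+j\delta_t)/\delta_t^2$. We keep only the sites $|j|\le\bar n$, where $\bar n\delta_T>1$. The rates vanish at the two extreme sites.

For a configuration $n=(n_1,\dots,n_P)$, write $x_p=\pi+n_p\delta_t$ and $\lambda_p=v(x_p)/\delta_t^2$. With $e_p$ the $p$th unit vector, define
$$L_pg(n)=\lambda_p\,[\,g(n+e_p)+g(n-e_p)-2g(n)\,].$$

Let $\Phi(t,n)$ be the expected reward on $[t,T]$ from always working on a leading set. The sorted configuration is a Markov chain whose law does not depend on how ties are broken. Hence $\Phi$ is symmetric in $n$. Define the *information value* and the *marginal value* of project $p$ by
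$$w_p=L_p\Phi,\qquad u_p=x_p+w_p .$$
Projects at the same site have the same marginal value, and $w_p=0$ unless $0<x_p<1$. The backward equation is
$$-\partial_t\Phi=H,\qquad H=\sum_{p\in S}u_p\ \text{ for any leading set }S,\qquad \Phi(T,\cdot)=0. \tag{2}$$

For $0<x_p<1$, differentiation gives $\partial_t\lambda_p=k(x_p)\lambda_p$, where
$$k(x)=2\rho+\frac{b(x)v'(x)}{v(x)}=\frac{2a(1-x)}{x}+\frac{2cx}{1-x}=\frac{2a}{x}+k_0(x),\qquad k_0(x)=\frac{2\rho(x-\pi)}{1-x}. \tag{3}$$
Note that $k>0$ and that $k_0$ is increasing on $(0,1)$.

**3.2. The marginal value equation.** We relabel the projects so that $\{1,\dots,m\}$ is always leading. Let
$$\theta(n)=\max_{r>m}n_r,\qquad \Omega=\{n:\ n_p\ge\theta(n)\text{ for all }p\le m\}.$$
For $n\in\Omega$ and $p\le m$, put $p^*=p$ if $n_p>\theta(n)$. Otherwise let $p^*$ be the first $r>m$ with $n_r=\theta(n)$. Define
$$\mathcal Gg(n)=\sum_{p\le m}\lambda_p\,[\,g(n+e_p)+g(n-e_{p^*})-2g(n)\,],\qquad \mathcal A=\partial_t+\mathcal G .$$
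Thus, when an active project would fall below an idle one, the idle one moves down instead. The transitions of $\mathcal G$ preserve $\Omega$ and never increase $\theta$.

Call $p$ *regular* at $n\in\Omega$ if $p\le m$ or $n_p<\min_{q\le m}n_q$. A project that is not regular shares the site $\theta(n)$ with an active project, and so has the same marginal value. No transition moves a regular idle project. Hence, for regular $p$ and a function $f(t,x)$ differentiable at $(t,x_p)$,
$$\mathcal A[f(t,x_p)]=\partial_tf+b\,\partial_xf+\mathbf 1\{p\le m\}\,\lambda_p\Big(\nabla_\delta^2f+\mathbf 1\{n_p=\theta\}\,[f(t,x_p)-f(t,x_p-\delta)]\Big), \tag{4}$$
where $\nabla^2_\delta f(x)=f(x+\delta)+f(x-\delta)-2f(x)$. We call the part containing $\mathbf 1\{n_p=\theta\}$ the *reflection term*.

THEOREM 3.1. *If $n\in\Omega$, $p$ is regular and $0<x_p<1$, then*
$$\mathcal Au_p=k(x_p)\,w_p+b(x_p). \tag{5}$$

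PROOF. By (2) and (3), $\partial_tu_p=b(x_p)+k(x_p)w_p-L_pH$. It remains to show that $L_pH=\mathcal Gu_p$.

The operators $L_q$ commute and annihilate linear functions, so $L_pu_q=L_qu_p$ for all $q$. For $q\le m$ with $q\ne p$, we also have $q^*\ne p$, and the projects $q$ and $q^*$ share a site. Symmetry then gives
$$u_p(n-e_q)=u_p(n-e_{q^*}). \tag{6}$$

Suppose that $p>m$, or that $p\le m$ and $n_p>\theta$. Then $\{1,\dots,m\}$ is still leading at $n\pm e_p$. Therefore $L_pH=\sum_{q\le m}L_qu_p$, which equals $\mathcal Gu_p$ by (6).

Suppose instead that $p\le m$ and $n_p=\theta$. Then $\{1,\dots,m\}$ is leading at $n+e_p$. At $n-e_p$, a leading set is obtained by replacing $p$ with $p^*$. Thus
$$L_pH=\sum_{q\le m}L_qu_p+\lambda_p\,[\,u_{p^*}(n-e_p)-u_p(n-e_p)\,].$$
By symmetry, $u_{p^*}(n-e_p)=u_p(n-e_{p^*})$. Together with (6), this again gives $\mathcal Gu_p$. $\square$

REMARK 3.1. The identity $L_pu_q=L_qu_p$ is an infinitesimal form of the interchange of two plays, an argument that goes back to Feldman [5]. For restless projects the interchange is not free, since the earlier observation has more time to go stale. The term $k(x_p)w_p$ is exactly this cost.

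We apply (5) through the following standard maximum principle.

LEMMA 3.1. *Let $M(t)$ be the maximum of finitely many continuous functions $g_i$ on $[t_0,T]$, with $M(T)\le0$, and let $\epsilon\ge0$. Suppose that whenever $M(t)>\epsilon(T-t)$, some maximizing $g_i$ is differentiable at $t$ with $g_i'(t)\ge-\epsilon$. Then $M(t)\le\epsilon(T-t)$ on $[t_0,T]$.*

PROOF. Wherever the continuous function $M(t)-\epsilon(T-t)$ is positive, its lower right Dini derivative is nonnegative. Once positive, it is therefore nondecreasing up to $T$. This contradicts $M(T)\le0$. $\square$

Below, the index $i$ consists of a configuration and one or two projects. If the transitions from a maximizer stay in the index set, then $\mathcal Gg\le0$ there. It then suffices to check that $\mathcal Ag\ge-\epsilon$.

LEMMA 3.2. *For all $t$, $n$ and $p$, we have $0\le w_p\le(1-x_p)^++\kappa hT$.*

PROOF. By symmetry, assume $n\in\Omega$. We maximize first $-w_p$ and then $w_p-(1-x_p)^+$ over all $(n,p)$. Both are nonpositive at time $T$. At a positive maximum of either, $0<x_p<1$, and we may take $p$ regular.

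In the first case, (4) and (5) give $\mathcal Aw_p\le k(x_p)w_p<0$. Apply Lemma 3.1 with $\epsilon=0$.

In the second case, the function equals $u_p-f(x_p)$, where $f(x)=\max\{x,1\}$. Since $w_p>1-x_p$,
$$\mathcal Au_p\ge k(x_p)(1-x_p)+b(x_p)\ge cx_p\ge0 .$$
By (4), $\mathcal A[f(x_p)]\le\lambda_p(x_p+\delta-1)^+$. This is at most $\kappa h$, because $\lambda_p\le\kappa$ when $1-x_p<\delta$. Apply Lemma 3.1 with $\epsilon=\kappa h$. $\square$

**4. Structural results for opportunistic scheduling.** We can now state the main result.

THEOREM 4.1. *Let $a,c,\kappa>0$, $1\le m<P$ and $T>0$. There is a constant $C=C(a,c,\kappa,P,T)$, nondecreasing in $T$, such that for every $x\in[0,1]^P$, every policy $\mu$ and every $\eta\in(0,1/2]$,*
$$V_T(x)-J_T(\mu,x)\le C\Big(\eta\log\frac1\eta+\frac{\mathcal D_T(\mu,x)}{\eta^2}\Big). \tag{7}$$
*In particular, every opportunistic policy is optimal. Every sequence of policies whose shortfall tends to zero is asymptotically optimal.*

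The proof occupies §§4.1–4.3. The obstacle is that $k(x)\to\infty$ as $x\to1$. Information about a very promising project perishes quickly, which could make it better to observe another project first. The barrier constructed next shows that this gain never exceeds the reward given up.

**4.1. A convex barrier function.**

LEMMA 4.1. *There is a convex function $\psi\in C^1(\mathbb R)\cap C^2(-\infty,1)$, with $\psi'<0$ on $(-\infty,1)$ and $\psi=0$ on $[1,\infty)$, that has the following properties. Put $\varphi=k\psi-b\psi'-v\psi''$ on $(0,1)$.*

(i) *$\varphi\ge0$.*

(ii) *If $0<z\le x<1$ and $-\psi(x)\le\zeta\le0$, then $\varphi(z)+k(z)\zeta\ge\varphi(x)+k(x)\zeta$.*

(iii) *As $h\to0$,*
$$\epsilon(h)=\sup_{0<\delta\le h,\ 0<x<1}v(x)\,\big|\delta^{-2}\nabla^2_\delta\psi(x)-\psi''(x)\big|\to0 .$$

PROOF. On $[\pi,1)$, consider the Riccati equation
$$(1-x)\alpha'=\alpha(\alpha-1)-\frac{\rho(x-\pi)}{\kappa x^2}\cdot\frac{2-\alpha}{1-x}. \tag{8}$$
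The right-hand side is positive at $\alpha=2$ and nonpositive at $\alpha=1$. By comparison, the solution with $\alpha(\bar x)=3/2$, continued to the left, stays in $[1,2]$ on $[\pi,\bar x]$. Letting $\bar x\uparrow1$ and using the Arzelà–Ascoli theorem gives a solution $\alpha:[\pi,1)\to[1,2]$. Define
$$\psi(x)=\frac{1-\pi}{\alpha(\pi)}\exp\Big(-\int_\pi^x\frac{\alpha(z)}{1-z}\,dz\Big),\qquad \pi\le x<1 .$$
Then $\psi'=-\alpha\psi/(1-x)$ and $\psi'(\pi)=-1$. Equation (8) gives
$$v\psi''=\frac{\rho(x-\pi)(2-\alpha)}{1-x}\,\psi\ge0,\qquad v\psi''+b\psi'=k_0\psi . \tag{9}$$

Integration by parts shows that $\int_\pi^x(1-z)\alpha'(z)\,dz$ is bounded. By (8), $(2-\alpha)/(1-x)$ is therefore integrable near $1$. Consequently, as $x\uparrow1$,
$$\psi=O((1-x)^2),\qquad \psi'=O(1-x),\qquad \psi''=O((1-x)^{-1}). \tag{10}$$

Extend $\psi$ by zero for $x\ge1$. For $x\le\pi$, extend it linearly as
$$\psi(x)=1-x-d,\qquad d=(1-\pi)\big(1-1/\alpha(\pi)\big)\ge0 .$$
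Since $\psi''(\pi)=0$ by (9), the function $\psi$ is convex and has the stated regularity.

(i) On $[\pi,1)$, equations (3) and (9) give $\varphi=2a\psi/x$. On $(0,\pi]$, we have $\varphi=k\psi+b$ and $b\ge0$.

(ii) The inequality is affine in $\zeta$, so it suffices to check the two endpoints.

For $\zeta=0$, we need $\varphi$ to be nonincreasing. This is clear on $[\pi,1)$. On $(0,\pi]$,
$$\varphi=\frac{2a(1-x)}{x}\psi+2cx\Big(1-\frac d{1-x}\Big)+a-\rho x,$$
so
$$\varphi'\le-\frac{2a(1-x)}x+2c-\rho<0,$$
because $a(1-x)\ge cx$ there.

For $\zeta=-\psi(x)$, first let $z\ge\pi$. Then
$$\varphi(z)-k(z)\psi(x)=\frac{2a}z\big(\psi(z)-\psi(x)\big)-k_0(z)\psi(x)\ge-k_0(x)\psi(x)=\varphi(x)-k(x)\psi(x).$$
If $z<\pi$, then $\varphi(z)-k(z)\psi(x)\ge b(z)\ge b(x)^+$. On the other hand, $\varphi(x)-k(x)\psi(x)$ equals $b(x)$ for $x\le\pi$ and is nonpositive for $x\ge\pi$.

(iii) On any interval $(0,1-\eta]$, the convergence follows from uniform continuity of $\psi''$. Near $1$, we have $v\psi''=O(1-x)$ by (10). The term $v\delta^{-2}\nabla_\delta^2\psi$ is also $O(1-x)$ if $\delta\le(1-x)/2$. Otherwise $v\delta^{-2}\le4\kappa$ and $\nabla^2_\delta\psi=O(\delta^2)$. Let $h\to0$ and then $\eta\to0$. $\square$

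**4.2. Ordering of the marginal values.** The next lemma is the central step.

LEMMA 4.2. *There is a function $\omega(h)\ge0$, with $\omega(h)\to0$ as $h\to0$, such that $u_q\le u_p+\omega(h)$ for all $t\in[0,T]$, $n\in\Omega$ and $p\le m<q$.*

PROOF. Fix $\eta\in(0,1-\pi)$. Let $t_0$ be the given time, let $j$ be the site of the given idle project, and put $z_t=\pi+j\delta_t$. If $z_{t_0}>1-\eta$, Lemma 3.2 gives $u_q-u_p\le\eta+\kappa hT$.

Assume now that $z_{t_0}\le1-\eta$. For $t\in[t_0,T]$, define
$$\Lambda_t=-1/\psi'(z_t),\qquad f(t,x)=x+\Lambda_t\psi(x).$$
The convex function $f(t,\cdot)$ attains its minimum at $z_t$.

If $j\le0$, then $\Lambda_t=1$. If $j>0$, then $z_t$ decreases. In both cases convexity of $\psi$ gives $\dot\Lambda_t\le0$ and $\Lambda_t\le\bar\Lambda$, where $\bar\Lambda=-1/\psi'(1-\eta)$. Put $\epsilon=\bar\Lambda\,\epsilon(h)$ and, for every project $r$,
$$\xi_r=u_r-f(t,x_r)=w_r-\Lambda_t\psi(x_r).$$

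From here on, $n$, $p$ and $q$ vary. Call $q$ *marked* at $n\in\Omega$ if either

- $q>m$ and $n_q=j$, or
- $q\le m$ and $\theta(n)\le j$.

A regular marked project remains marked after any transition. A marked project that is not regular shares its site with an active project. That active project is also marked, since $\theta(n)=j$. So we may always take $q$ regular at the maxima below.

*Step 1: Two differential inequalities.* Let $q$ be regular and marked, with $0<x_q<1$. We claim that
$$\mathcal A\xi_q\ge k(x_q)\xi_q+\Lambda\varphi(x_q)-\dot\Lambda\psi(x_q)-\epsilon . \tag{11}$$
Subtract (4) from (5). If $q$ is idle, we obtain equality in (11) with the nonnegative term $\Lambda v\psi''$ in place of $-\epsilon$. If $q$ is active, the second difference contributes an error of at most $\epsilon$. The reflection term appears only if $n_q=\theta\le j$. Then $f(t,x_q)\le f(t,x_q-\delta)$, so that term has the required sign.

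Next let $p\le m$, with $n_p>n_q$ and $0<x_p<1$. Then
$$\mathcal A\xi_p\le k(x_p)\xi_p+\Lambda\varphi(x_p)-\dot\Lambda\psi(x_p)+\epsilon . \tag{12}$$
Here the reflection term appears only if $\theta=n_p>n_q$. In that case $q$ is idle, so $n_q=j$ and $x_p-\delta\ge z_t$. Hence $f(t,x_p)\ge f(t,x_p-\delta)$, which is again the required sign.

*Step 2: Every marked $q$ satisfies $\xi_q\le\epsilon(T-t)$.* At time $T$, $\xi_q=-\Lambda\psi(x_q)\le0$. At a positive maximum over marked pairs $(n,q)$, we have $w_q>0$, so $0<x_q<1$. Then (11) and Lemma 4.1(i) give $\mathcal A\xi_q\ge-\epsilon$. Apply Lemma 3.1.

*Step 3: If $q$ is marked, $p\le m$ and $n_p\ge n_q$, then $\xi_q-\xi_p\le2\epsilon(T-t)$.* This holds at time $T$ because $\psi$ is nonincreasing. Consider a maximum over such triples $(n,p,q)$ that exceeds $2\epsilon(T-t)$. Then $n_p>n_q$, so all transitions stay in the index set. By Lemma 3.2 and Step 2,
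$$-\Lambda\psi(x_p)\le\xi_p<0 . \tag{13}$$
In particular, $x_p<1$. Also $x_q>0$, since otherwise $\xi_q=-\Lambda\psi(x_q)\le\xi_p$.

Subtract (12) from (11), and use $\xi_q>\xi_p$ and $-\dot\Lambda(\psi(x_q)-\psi(x_p))\ge0$. This gives
$$\mathcal A(\xi_q-\xi_p)\ge\big[k(x_q)\xi_p+\Lambda\varphi(x_q)\big]-\big[k(x_p)\xi_p+\Lambda\varphi(x_p)\big]-2\epsilon\ge-2\epsilon .$$
The last inequality is Lemma 4.1(ii) with $\zeta=\xi_p/\Lambda$, which is admissible by (13). Apply Lemma 3.1.

*Step 4: Conclusion.* Return to the given idle project $q$ and active project $p$ at time $t_0$. Since $x_q=z_{t_0}$ minimizes $f(t_0,\cdot)$,
$$u_q-u_p=\xi_q-\xi_p+f(t_0,x_q)-f(t_0,x_p)\le2T\bar\Lambda\,\epsilon(h).$$
In all cases, therefore,
$$u_q-u_p\le\max\{\eta+\kappa hT,\ 2T\bar\Lambda\,\epsilon(h)\}.$$
Let $h\to0$, using Lemma 4.1(iii), and then let $\eta\to0$. $\square$

To treat policies that are only nearly opportunistic, we also need a bound in the other direction. For $\eta\in(0,1/2]$, put
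$$K=1+\frac4{\eta^2},\qquad \chi(x)=\frac{4\eta}{x^++\eta},\qquad C_0=\frac{(\rho+2\kappa)^2}a .$$

LEMMA 4.3. *Suppose $h\le\eta$ and $\kappa hT\le1$. For all $t\in[0,T]$, $n\in\Omega$ and $p\le m<q$,*
$$u_p-u_q\le KP(x_p-x_q)+\chi(x_q)+C_0\eta T .$$

PROOF. Consider all triples with $n\in\Omega$, $p\le m$ and $n_q\le n_p$, where $q$ may now be active or idle. Define
$$N=x_p-x_q+\sum_{r>m}(x_r-x_q)^+,\qquad g=u_p-u_q-KN-\chi(x_q).$$
Then $x_p-x_q\le N\le P(x_p-x_q)$, and $g<0$ at time $T$.

At a positive maximum of $g$, we have $n_p>n_q$, and we may take $q$ regular. Moreover $w_p-w_q>\chi(x_q)$. Since $w_q\ge0$ and $w_p\le2$, this forces $\eta<x_q<x_p<1$. By (3) and (5),
$$\mathcal A(u_p-u_q)\ge\big(k(x_p)-k(x_q)\big)w_p-\rho(x_p-x_q)\ge-\Big(\frac{4a}{\eta^2}+\rho\Big)(x_p-x_q)\ge-\rho KN .$$

Next, $\partial_tN=-\rho N$, and we claim that $\mathcal GN\le0$. If $q$ is active, the sum in $N$ vanishes on $\Omega$, and $p$ has no reflection term. If $q$ is idle, a reflection of $p$ contributes $\lambda_p\delta$. This is cancelled by the downward move of $p^*$, which occurs at rate $\lambda_p$ and lowers the sum by $\delta$. No transition increases the sum. This proves the claim.

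Finally, $\chi$ is nonincreasing, so its reflection term is nonpositive. Writing $y=x_q+\eta$, we have
$$\delta^{-2}\nabla_\delta^2\chi(x_q)=\frac{8\eta}{y(y^2-\delta^2)},\qquad v(x_q)\le\kappa(y^2-\delta^2).$$
Hence
$$\mathcal A[\chi(x_q)]\le4\eta\Big(-\frac a{y^2}+\frac{\rho+2\kappa}y\Big)\le C_0\eta .$$
Altogether $\mathcal Ag\ge-C_0\eta$, and Lemma 3.1 completes the proof. $\square$

**4.3. Proof of Theorem 4.1.** Let $J^h$ be the expected reward of any policy in the lattice bandit started at $n$. Dynkin's formula and (2) give
$$\Phi(0,n)-J^h=\mathbf E\int_0^T\Big(H-\sum_{p\in U_t}u_p\Big)dt .$$
Take a leading set $S$, and pair the elements of $S\setminus U_t$ with those of $U_t\setminus S$. For small $h$, Lemmas 4.2 and 4.3 yield
$$J^h\le\Phi(0,n)+mT\omega(h), \tag{14}$$
$$J^h+\mathbf E\int_0^T\Big(KP\,D_{U_t}+\sum_{q=1}^P\chi(x_q)\Big)dt\ge\Phi(0,n)-mC_0\eta T^2 . \tag{15}$$

We transfer these bounds to the diffusion (1). Fix epochs $0=t_0<\dots<t_I=T$ and Lipschitz rewards $g_U$. The optimal value over policies with these epochs is $Y_0$, where $Y_I=0$ and
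$$Y_i(x)=\max_U\mathbf E\Big[\int_{t_i}^{t_{i+1}}g_U(x_t)\,dt+Y_{i+1}(x_{t_{i+1}})\ \Big|\ x_{t_i}=x,\ U\Big].$$
Define $Y_i^h$ in the same way for the lattice bandit.

For fixed $U$, the lattice process has jumps of size at most $h$. Its drift and predictable quadratic variation are given by the same functions as in (1), whose coefficients are Lipschitz. It therefore converges weakly to the solution of (1) whenever the starting points converge (Ethier and Kurtz [4, Theorem 7.4.1]). Backward induction gives $Y_i^h(x^h)\to Y_i(x)$ whenever $x^h\to x\in[0,1]^P$.

Choose configurations $n^h$ whose initial information states converge to $x$. Apply this convergence first to the reward in (14), and then to the negative of the penalized reward in (15). The epochs are arbitrary, so Lemma 2.1(i) extends both bounds to all policies. Thus, for every $\mu$,
$$V_T(x)\le\liminf_{h\to0}\Phi(0,n^h)\le J_T(\mu,x)+KP\,\mathcal D_T(\mu,x)+\sum_{q=1}^P\mathbf E\int_0^T\chi(x_t^{(q)})\,dt+mC_0\eta T^2 .$$

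It remains to bound the sum. Under any policy, Itô's formula shows that the drift of $\log(x_t^{(q)}+\eta)$ is at least $a/(x_t^{(q)}+\eta)-\rho-\kappa$. Therefore
$$\mathbf E\int_0^T\chi(x_t^{(q)})\,dt\le\frac{4\eta}a\Big(\log\frac2\eta+(\rho+\kappa)T\Big).$$
This proves (7). The last two assertions follow because $\eta$ can be taken arbitrarily small. $\square$

**4.4. Discounted and average rewards.** The optimal rule does not depend on $T$, so it also solves the infinite-horizon problems.

COROLLARY 4.1. *As $\Delta\to0$, the loss of the sampled opportunistic policy $\mu_\Delta$ tends to zero, uniformly in the initial information state, under each of the following criteria:*

(i) *total reward over a finite horizon;*

(ii) *total reward weighted by a nonnegative, nonincreasing, integrable function $\beta(t)$, such as $e^{-rt}$ with $r>0$;*

(iii) *long-run average reward.*

PROOF. (i) Let $t'$ be the last epoch before $t$. Then $D_{U_t}(x_t)\le\sum_p|x_t^{(p)}-x_{t'}^{(p)}|$. By (1),
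$$\mathcal D_T(\mu_\Delta,x)\le TP\big(\rho\Delta+\sqrt{\kappa\Delta}\big).$$
Now use (7). The convergence is uniform over bounded $T$.

(ii) The weighted reward equals $\int J_T\,(-d\beta(T))$, and $0\le V_T-J_T\le mT$. Apply (i) and dominated convergence.

(iii) Take two solutions of (1) with the same control and the same innovations. In each coordinate, their difference solves a homogeneous linear equation with drift coefficient $-\rho$. It keeps its sign, so its expected absolute value decays as $e^{-\rho t}$. Hence $|V_T(x)-V_T(x')|\le P/\rho$.

Divide time into blocks whose length $T$ is a multiple of $\Delta$. On each block, any policy earns at most $\sup_xV_T(x)$, and $\mu_\Delta$ earns at least $\inf_xJ_T(\mu_\Delta,x)$. The loss in average reward is therefore at most
$$\frac1T\Big(\frac P\rho+\sup_x\,[V_T(x)-J_T(\mu_\Delta,x)]\Big).$$
Choose $T\in[L,L+1]$, let $\Delta\to0$, and then let $L\to\infty$. $\square$

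**4.4.1. Discussion.** The optimal scheduler runs $P$ scalar filters and selects the $m$ largest outputs. It needs no dynamic programming and no index computation. In contrast to the round-robin regime of [2] and [19], the ranking here depends on the numerical values of the filters.

White noise enters the proof through (3). Letting a Gaussian observation go stale has the same effect as lowering its signal-to-noise ratio, and this is why the equation for $u_p$ closes. A stale observation from a general sensor is not simply a scaled version of a fresh one. We make no claim of exact optimality for a fixed discrete-time sensor.

**5. Examples.** We return to the discrete-time model of [8], modified so that every project makes a transition in every slot. A selected project earns the reward of its current state. Its next state is then observed through a symbol probability matrix $B$.

**5.1. Slowly varying projects with weak sensors.** Let the slot length be $\Delta$, and let the transition matrix be
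$$A=\begin{bmatrix}1-a\Delta&a\Delta\\ c\Delta&1-c\Delta\end{bmatrix}.$$
On any finite alphabet, fix a probability vector $(B_{0y})$ and numbers $\ell_y$ satisfying
$$\sum_yB_{0y}\ell_y=0,\qquad \sum_yB_{0y}\ell_y^2=2\kappa .$$
Put $B_{1y}=B_{0y}(1+\sqrt\Delta\,\ell_y)$. Each selected project in state $1$ earns $\Delta$.

THEOREM 5.1. *Fix $T$ and the initial information states, and consider the slots $i<T/\Delta$. The difference between the optimal reward and the reward of the opportunistic policy tends to zero as $\Delta\to0$.*

PROOF. An idle information state moves from $x$ to $\hat x=x+\Delta b(x)$. On observing $y$, an active one moves to
$$\hat x+\frac{\sqrt\Delta\,\ell_y\,\hat x(1-\hat x)}{1+\sqrt\Delta\,\ell_y\hat x}.$$
This has mean $\hat x$ and variance $2v(x)\Delta+O(\Delta^{3/2})$, so Lemma 2.1(ii) applies. In particular, the optimal reward converges to $V_T(x)$.

Apply the same lemma to
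$$g_U(x)=-\sum_{p\in U}x^{(p)}-C\eta^{-2}D_U(x).$$
The opportunistic policy has zero shortfall in every slot. The lower limit of its reward is therefore at least
$$\inf_\mu\big[J_T(\mu,x)+C\eta^{-2}\mathcal D_T(\mu,x)\big]\ge V_T(x)-C\eta\log(1/\eta),$$
by (7). Let $\eta\to0$. $\square$

**5.2. More than two hidden states.** Total positivity and MLR comparability, which suffice in [8], do not suffice for restless projects. Take $P=2$, $m=1$, $B=I$, discount factor $\beta$, and
$$A=\begin{bmatrix}0&1/3&1/3&1/3\\0&0&1/2&1/2\\0&0&0&1\\0&0&0&1\end{bmatrix},\qquad R=\begin{bmatrix}0\\0\\1\\2\end{bmatrix}.$$
Both $A$ and $B$ are totally positive of order 2, and $R$ is nondecreasing. Start project 1 in state 2 and project 2 in state 1, so that project 1 is larger in the MLR order.

Either choice earns nothing in the first slot. If project 1 is observed first, the best expected reward in the second slot is $3/2$. If project 2 is observed first, it is
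$$\tfrac23\cdot\tfrac32+\tfrac13\cdot2=\tfrac53 .$$
All later slots contribute at most $2\beta^2/(1-\beta)$. The opportunistic choice is therefore strictly suboptimal for $0<\beta<1/13$.

**6. Conclusion.** For identical two-state hidden Markov projects observed in white noise, opportunistic scheduling remains optimal when idle projects evolve, when several projects are worked on at once, and when the horizon is finite. Each of these changes lies outside Gittins' theorem. Its place is taken by the marginal value equation (5) and a convex barrier. Some restriction on the hidden dynamics is necessary, as §5.2 shows.

**References**

[1] Ahmad, S. H. A., M. Liu. 2009. Multi-channel opportunistic access: A case of restless bandits with multiple plays. *Proc. 47th Annual Allerton Conf. Communication, Control, and Computing*, Monticello, IL.

[2] Ahmad, S. H. A., M. Liu, T. Javidi, Q. Zhao, B. Krishnamachari. 2009. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inform. Theory* **55**(9) 4040–4050.

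[3] Barles, G., P. E. Souganidis. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4**(3) 271–283.

[4] Ethier, S. N., T. G. Kurtz. 1986. *Markov Processes: Characterization and Convergence*. John Wiley and Sons, New York.

[5] Feldman, D. 1962. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33**(3) 847–856.

[6] Gittins, J. C. 1989. *Multi-Armed Bandit Allocation Indices*. John Wiley and Sons, New York.

[7] Karatzas, I. 1984. Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.* **12**(1) 173–192.

[8] Krishnamurthy, V., B. Wahlberg. 2009. Partially observed Markov decision process multiarmed bandits—Structural results. *Math. Oper. Res.* **34**(2) 287–302.

[9] Krylov, N. V. 1980. *Controlled Diffusion Processes*. Springer, New York.

[10] Kushner, H. J., P. Dupuis. 2001. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, New York.

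[11] Liu, K., R. Weber, C. Zhang. 2021. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.

[12] Niño-Mora, J. 2026. Markovian restless bandits and index policies: A review. arXiv:2601.13045.

[13] Ouyang, Y., D. Teneketzis. 2014. On the optimality of myopic sensing in multi-state channels. *IEEE Trans. Inform. Theory* **60**(1) 681–696.

[14] Papadimitriou, C. H., J. N. Tsitsiklis. 1999. The complexity of optimal queuing network control. *Math. Oper. Res.* **24**(2) 293–305.

[15] Wang, K. 2016. Optimality of myopic policy for restless multiarmed bandit with imperfect observation. arXiv:1602.00195.

[16] Wang, K., L. Chen, Q. Liu, K. Al Agha. 2012. On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection. arXiv:1205.5375.

[17] Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.

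[18] Wonham, W. M. 1965. Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control* **2**(3) 347–369.

[19] Zhao, Q., B. Krishnamachari. 2008. Structure and optimality of myopic policy in opportunistic access with noisy observations. arXiv:0802.1379.
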